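\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}[lemma]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\J}{\mathcal J}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rk}{\operatorname{rank}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\cut}{\mathrm{cut}}

\title{Logarithmic narrowing and a universal profile in the spectrum of the lattice Fokker--Planck operator for Gaussian flows with power-law spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the ensemble-averaged eigenvalue density of the centre-difference Fokker--Planck operator for diffusion in a steady, isotropic Gaussian flow, as the mesh size $1/k$ tends to zero. The dimension is $d\ge2$, the disorder strength is fixed but arbitrary, and the system is any torus of side much larger than $\log^2k$. We assume that the incompressible part of the velocity spectrum decays as $q^{-d-2s}$ with $s>0$, and that the potential part is no rougher. We prove that the eigenvalues are distributed as if each plane wave acquired an independent imaginary wavenumber $\sigma^2\xi/[(s+\frac12)\log k]$. Here $\sigma^2$ is an explicit integral of the incompressible spectrum, and $\xi$ has the universal density $(\xi\coth\xi-1)/\sinh^2\xi$. This law differs in both scale and shape from the flat, sharp-edged profile of the self-consistent Born approximation. It implies that the expected fraction of real eigenvalues tends to zero.
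\end{abstract}

\section{Introduction}

This paper concerns the eigenvalues of the operator that governs a tracer diffusing in a steady random flow. We ask how far a typical eigenvalue lies from the real axis when the flow need not be weak and, like a turbulent flow, has structure on all small scales. The question has two attractions. The imaginary parts are the oscillation frequencies of the relaxation modes, and vanish under detailed balance. They also offer a test of mean-field theory for a non-Hermitian random operator in finite dimension.

The problem was posed by Chalker and Wang \cite{CW1,CW2}. They treated a velocity field with a flat spectrum below a cutoff, using the self-consistent Born approximation (SCBA), which is designed for weak disorder or low frequency. They found that the eigenvalues fill a wedge with sharp edges. Across the wedge the density is constant, and its width is set by the incompressible part of the flow. They tested this on a centre-difference discretisation, where they also saw many real eigenvalues and attributed them to finite size. The SCBA remains the description in use for this model \cite{TCDZ}.

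Exact results on related operators are mostly one-dimensional. They include the spectrum of the Hatano--Nelson model \cite{HN,GK} and that of the Zakharov--Shabat operator with a white-noise potential \cite{KM}. In higher dimension the closest rigorous work is on damped waves, since at high frequency a drift acts as a direction-dependent gain or loss. Sj\"ostrand \cite{Sj1} proved that, if the ray dynamics is ergodic, most imaginary parts concentrate at the mean damping, and Anantharaman \cite{An} bounded the number of exceptions. For chaotic maps and Anosov manifolds, Schenck \cite{Sc} and Gong \cite{Go} showed that the width of the concentration at wavenumber $k$ is at most $(\log k)^{-1/2+\epsilon}$. Finding the actual width requires lower bounds on determinants. Such bounds are available for the leading Weyl term after a random potential is added \cite{Sj2,Be}, but the width is governed by a much smaller term. We know of no earlier determination of this width, or of the limiting profile, for a problem of this kind in dimension $d\ge2$.

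Here we find both, for the discretised operator of Ref.~\cite{CW2} in a fixed Gaussian flow with a power-law spectrum, as the mesh $1/k$ tends to zero. Nothing is added to the operator, and the disorder may be of any strength. The width is of order $1/\log k$. The profile is the function found in one dimension in Ref.~\cite{KM}, although the mechanism here requires $d\ge2$. The result describes all but a vanishing fraction of the eigenvalues, namely those whose real part is of order $k^2$. It does not address the wedge near the origin, or the continuum operator.

We use several known ideas. Hermitisation goes back to Girko \cite{Gi}, and in block form to Refs.~\cite{CW1,FZ}. The partition function that we meet on each ray is that of a random-field Ising chain \cite{DH}, and its ground-state energy is the truncated variation of Ref.~\cite{LM}. Our bound on principal minors follows the capacity method of Gurvits, as extended by Anari and Oveis Gharan and by Straszak and Vishnoi \cite{Gu}. One compactness step is velocity averaging \cite{GLPS}.

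In Sec.~II we define the model, state the theorem and set up the proof. Section~III expresses regularised determinants as integrals over rays, and Sec.~IV evaluates these integrals. Section~V shows that no imaginary gauge transformation lowers the result appreciably, and Sec.~VI completes the proof. We compare with the SCBA in Sec.~VII. Two appendices contain the matrix inequalities and the symbolic calculus.

\section{Model, result and principles of proof}

Let $V$ be a centred real Gaussian field on the torus of side $L$ in dimension $d\ge2$, with
\[
\langle V_\alpha(x)V_\beta(x')\rangle=\Big(\frac{2\pi}L\Big)^d\sum_{q\ne0}\Big[\Gamma_1(|q|)\Big(\delta_{\alpha\beta}-\frac{q_\alpha q_\beta}{q^2}\Big)+\Gamma_2(|q|)\frac{q_\alpha q_\beta}{q^2}\Big]e^{iq\cdot(x-x')}.
\]
The functions $\Gamma_1,\Gamma_2\ge0$ are continuous, and for some $s>0$
\begin{equation}\label{spec}
\Gamma_1(q)+\Gamma_2(q)\le C(1+q)^{-d-2s},\qquad \Gamma_1(q)\ge cq^{-d-2s}\ \text{ for large }q .
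\end{equation}
Incompressible flow, $\Gamma_2=0$, is allowed. Kolmogorov scaling corresponds to $s=1/3$.

Take a cubic lattice of mesh $1/k$, with $kL$ an integer, and write $\ell=\log k$. Let $\tau_jn(x)=n(x+e_j/k)$. For a function $u_j(x)$ on the bonds $(x,x+e_j/k)$ put
\[
H=\sum_j(2-\tau_j-\tau_j^{-1}),\qquad B(u)=\sum_j(1-\tau_j^{-1})\,u_j\,(1+\tau_j).
\]
Vector fields are evaluated at the midpoints of bonds. The centre-difference form of $D\nabla^2n-\nabla\cdot(Vn)$ is
\[
\mathcal L=-Dk^2H-\tfrac12kB(V).
\]
On the plane wave $e^{ikp\cdot x}$, the operator $H$ takes the value $H(p)=\sum_j2(1-\cos p_j)$. We set $v(p)=\nabla H(p)$ and
\[
\mu=s+\tfrac12,\qquad \sigma^2=\frac{\pi}{2D^2}\int_{\mathbb R^{d-1}}\Gamma_1(|q|)\,dq .
\]

\begin{theorem}
Fix $d\ge2$, $D>0$, and $\Gamma_1,\Gamma_2$ as above. Let $k\to\infty$ with $L/\log^2k\to\infty$. To each eigenvalue $\omega$ of $\mathcal L$ assign the point
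\[
(E,Y)=\Big(-\frac{\operatorname{Re}\omega}{Dk^2},\ -\frac{\log k\,\operatorname{Im}\omega}{Dk}\Big).
\]
The ensemble-averaged empirical distribution of these points converges weakly to the law of
\[
\big(H(p),\ |v(p)|\,\sigma^2\xi/\mu\big),
\]
where $p$ is uniform on $[-\pi,\pi]^d$ and $\xi$ is independent of $p$, with density $(\xi\coth\xi-1)/\sinh^2\xi$ on $\mathbb R$. In particular, the expected fraction of real eigenvalues tends to zero.
\end{theorem}

There is no upper bound on $L$, so the volume may be sent to infinity first.

The picture behind the theorem is as follows. Along a straight ray a wave is amplified by $\exp\int V\cdot dx/2D$, and the exponent behaves as a Brownian motion with variance $\sigma^2$ per unit length. The smallest eddies scatter waves between rays with amplitude $k^{-\mu}$. A stretch of ray contributes to the determinant when its gain repays this factor, which takes a length of order $\ell^2$. The main difficulty is to show that these stretches really do contribute. To do so they must be joined into closed loops, because the determinant is invariant under the imaginary gauge transformations $\mathcal L\mapsto e^{\phi}\mathcal Le^{-\phi}$.

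\paragraph{Regularised determinants.}
For matrices $X$ and $T$ define
\[
\J(X)=\tfrac12\log\det(1+X^*X),\qquad \D(T,\eta)=\tfrac12\log\det(T^*T+\eta^2)=\log|\det T|+\J(\eta T^{-1}).
\]
The function $\J$ increases with the singular values $s_j(X)$. By the Cauchy--Binet formula, $\J(e^\phi Xe^{\phi'})$ is convex in the real diagonal matrices $\phi,\phi'$. Also $2\D=\log|\det\mathcal H|$, where $\mathcal H=\left(\begin{smallmatrix}\eta&T\\T^*&-\eta\end{smallmatrix}\right)$ satisfies $|\mathcal H|\ge\eta$. This identity and the interlacing of singular values give, respectively,
\begin{align}
|\D(T+G,\eta)-\D(T,\eta)|&\le\rk(G)\log(1+\|G\|/\eta),\label{rankD}\\
\J(X)&\le\J(X')+\rk(X-X')\log t+\J(X/t)\qquad(t\ge1).\label{rankJ}
\end{align}

\paragraph{Conventions.}
Put $U=V/2D$ and $P=-\mathcal L/Dk=kH+B(U)$. Let $z=kE+iy$ with $y=Y/\ell$. Fix a compact rectangle $\mathcal R$ on which $Y>0$ and $E\in(0,4d)\setminus2\mathbb Z$. Unless stated otherwise $(E,Y)\in\mathcal R$, and probabilities and $L^1$ norms include the uniform average over $\mathcal R$. The surface $\Sigma_E=\{p:H(p)=E\}$ is smooth, with area element $dS$.

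We choose a small $\theta$, then $R=k^\varrho$ with $\varrho\ll\theta^2$, then $\gamma\ll\varrho$, then a small $\epsilon$ and a large $A$. A quantity is $o_k(1)$ if it tends to zero as $k\to\infty$. It is $o(1)$ if it tends to zero when $k\to\infty$, $A\to\infty$ and $\epsilon\to0$ in that order. In exponents of $k$, $o(1)$ means $o_k(1)$. Constants $c,C$ depend only on the model and on $\mathcal R$.

\paragraph{Large and small eddies.}
Split $U=U_<+U_>$ at wavenumber $k^{1-\theta^2}$. As a matrix indexed by bonds,
\begin{equation}\label{cov}
ck^{-2s}\le\operatorname{Cov}(U_>)\le\delta^2,\qquad \delta=k^{-s+(d+s)\theta^2}.
\end{equation}
Indeed, at lattice wavevector $q$ this covariance is a constant times $k^d$ times the spectrum summed over the aliases $q+2\pi k\mathbb Z^d$, up to diagonal phases. This gives the upper bound. For the lower bound keep only $q+4\pi ke_1$ and $q+4\pi ke_2$. They carry the same phases and are uniformly non-parallel, so their transverse projections have a uniformly positive sum.

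\paragraph{Boxes.}
Tile the torus by boxes $Q$ with sides $(1+o_k(1))A\ell^2$. Setting $U=k$ or $U=-k$ on a bond removes one of its two off-diagonal entries in $P$. Order the boxes, and do this on all bonds between boxes, with signs that make $P$ block triangular. Call the diagonal blocks $P_Q$. Our estimates do not depend on the signs.

Fix $Q$ and let $s'=\min(s,1)/2$. By Gaussian concentration, the $C^{s'}$ norm of $U_<$ near $Q$ is at most $\ell$, except with probability $e^{-c\ell^2}$. We work on this event until the final step. Place $Q$ at the centre of an auxiliary lattice torus of side $\ell'\sim e^{\sqrt\ell}$. Multiply $U_<$ by a smooth function that equals $1$ within distance $1$ of $Q$ and vanishes beyond distance $2$. Then apply a smooth Fourier cutoff between $k^{1-\theta^2}$ and $2k^{1-\theta^2}$, and call the result $W$. Thus $\|W\|_{C^{s'}}\le C\ell$. Up to $O(k^{-\infty})$, the field $W$ equals $U_<$ on $Q$ and vanishes beyond distance $3$. On the auxiliary torus define
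\[
T=kH+B(W)-z,\qquad K=T^{-1},\qquad b(x,p)=W(x)\cdot v(p).
\]
Let $T_Q$ be $P_Q-z$ with $W$ in place of $U$ on the interior bonds. Let $T_\cut$ be the direct sum of $T_Q$ and the restriction of $T$ to the complement of $Q$. Their inverses $K_Q$ and $K_\cut$ exist for almost every $z$. Finally, put
\[
\N=(k\ell^2/2\pi)^{d-1},\qquad J(X)=\J(X)/(\N\ell).
\]
The difference $T_\cut-T$ is supported on the set $\partial$ of sites adjacent to the boundary of $Q$. Its norm is at most $Ck$ and its rank is at most $C\N A^{d-1}$.

\section{Reduction to rays}

Let $w=(1+k|H-E|)^{-1}$ on the auxiliary torus. The next two lemmas are proved in Appendix~B.

\begin{lemma}\label{shell}
We have $\Tr w\le k^{d-1+o(1)}$, and there is $c_0>0$ with the following properties.

(a) Let $h(p)=\sum_jc_j\sin(p_j+\vartheta_j)$ with $\sum c_j^2=1$. The set $\{|h|\le t\}$ has area at most $Ct^{c_0}$ in $\Sigma_E$. For $t\ge1/k$, the sum of $w(p)$ over the lattice momenta with $|h(p)|\le t$ is at most $t^{c_0}k^{d-1+o(1)}$.

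(b) Multiplication by $f(x)=\sum_{|q_j|\le\pi k}f_qe^{iq\cdot x}$ satisfies
\[
\|w^{1/2}fw^{1/2}\|_\HS^2\le k^{d-1+o(1)}\sum_q|f_q|^2(1+|q|)^{-c_0}.
\]
\end{lemma}

Call $f(x,p)$ \emph{tame} if $|f|\le R^C$ and $f$ changes by at most $R^C(r^{s'}+1/k)$ between points at distance $r$. Write $\dot f=v\cdot\nabla_xf$. Fix a large integer $N$, and write $X\approx X'$ if $\|X-X'\|\le R^{C-N}$. The exponents $C$ never depend on $N$, and $\varrho$ is chosen after $N$.

\begin{lemma}\label{calc}
There is a linear map $f\mapsto\hat f$ from tame functions to operators with the following properties.

(a) We have $\hat f\hat g\approx\widehat{fg}$, $\hat f^*\approx\widehat{\bar f}$ and $B(W)\approx i\hat b$. On normalised plane waves, $\hat fe_p\approx f(\cdot,p)e_p$. Functions of $x$ alone or of $p$ alone act, up to $\approx$, as multipliers. For real $f$, the numerical range of $\hat f$ is within $R^{C-N}$ of $[\inf f,\sup f]$.

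(b) Let $m$ be real, with $m$ and $\dot m$ tame. Then $e^{-\hat m}T'e^{\hat m}\approx T'-i\widehat{\dot m}$ when $T'$ is $T$, $T^*$ or $k(H-E)+\hat f$. If $W'$ is a complex field with wavenumbers at most $2k^{1/2}$ and $|W'|\le k^{-s/2}$, then $B(W')$ and $B(W')^*$ remain $\approx0$ after this conjugation.

(c) If $m$ and $\alpha(x)$ are real and tame and $e^{m+\alpha}\le R^C$, then $e^{\hat m}e^\alpha\approx e^\alpha e^{\hat m}\approx\widehat{e^{m+\alpha}}$.
\end{lemma}

Suppose that $X^{-1}$ and $X-k(H-E)$ both have norm at most $R^C$. Then $X^{-1}$ has trace norm at most $R^C\Tr w$, and so
\begin{equation}\label{stab}
X'\approx X\quad\Longrightarrow\quad\big|\log|\det X'|-\log|\det X|\big|\le k^{d-1}/R .
\end{equation}

\begin{lemma}\label{damp}
Let $\lambda$ be real and tame, and put $T_\lambda=k(H-E)-i\hat\lambda$. Assume that for all $x$, $p$ and $t\ge0$
\begin{equation}\label{gcc}
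\int_0^t\lambda(x+t'v,p)\,dt'\ge\frac{yt}2-\ell^C,\qquad\Big|\int(\lambda-y)\,dx\Big|\le\ell^C .
\end{equation}
Then
\[
\log|\det T_\lambda|=\log|\det T_y|+\frac12\Big(\frac k{2\pi}\Big)^{d-1}\int_{\Sigma_E}\frac{dS}{|v|}\int(\lambda-y)\,dx+O(k^{d-1}).
\]
If $\lambda\ge0$, then $\|T_\lambda^{-1}\|\le R^C$. The formula also holds for $T$, with $\lambda=y-b$, and $\|K\|\le e^{\ell^C}$ throughout the half-plane $\operatorname{Im}z\ge y$.
\end{lemma}

\begin{proof}
Let $\bar\lambda$ be the average of $\lambda(x+tv,p)$ over $0\le t\le t_0$, and put $m=\int_0^{t_0}(1-t/t_0)\lambda(x+tv,p)\,dt$. Then $\lambda+\dot m=\bar\lambda$, and $\bar\lambda\ge y/4$ once $t_0$ exceeds a power of $\ell$. Hence $e^{-\hat m}T_\lambda e^{\hat m}\approx T_{\bar\lambda}$, whose inverse has norm $O(1/y)$. If $\lambda\ge0$, conjugate instead with $m/(1+\sup|m|)$. This conjugation is bounded and makes the damping at least $R^{-C}$.

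Each passage of a ray near $Q$ contributes at most $\ell^4$ to $\int|b|\,dt$, and successive passages are a time $c\ell'$ apart. So $y-b$ satisfies \eqref{gcc}, and the first conjugation applies to $T$. Taking $t_0=\ell^C$ gives the bound on $K$.

For the determinant take $t_0$ to be a large power of $R$. By \eqref{stab} we may replace $\lambda$ by $\bar\lambda$. Let $\langle\lambda\rangle(p)$ be the spatial mean. Since $\lambda$ is tame, all but $R^C$ of its spatial Fourier modes together have $L^2$ norm below any prescribed negative power of $R$. The time average multiplies each remaining mode $q\ne0$ by $O(\min(1,1/t_0|q\cdot v|))$. Lemma~\ref{shell}(a) therefore gives
\[
\sum_pw(p)\,\|(\bar\lambda-\langle\lambda\rangle)e_p\|\le k^{d-1}R^{-C'},
\]
with $C'$ as large as we wish. Interpolate linearly between $\bar\lambda$ and $\langle\lambda\rangle$. Along the way the inverse $K'$ satisfies $\|K'^*e_p\|\le R^Cw(p)$, so the log-determinant changes by $O(k^{d-1})$.

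For the multiplier $\langle\lambda\rangle$, the difference from $\log|\det T_y|$ is
\[
\sum_p\int_y^{\langle\lambda\rangle(p)}\frac{t\,dt}{k^2(H(p)-E)^2+t^2}.
\]
Across one cell of the momentum grid the integrand changes by a relative amount $O(\ell/\ell')$. By the second part of \eqref{gcc}, the sum may be replaced by $(k\ell'/2\pi)^d\int dp$. Integrating the Lorentzian across $\Sigma_E$ gives the formula.
\end{proof}

Now let $\alpha_1(x),\alpha_2(x)$ be real functions whose sizes and Lipschitz constants are bounded by a power of $\ell$. Assume that they are constant beyond distance $3$ from $Q$, and that $e^{\alpha_1+\alpha_2}\le k^{-1/4}$. Let $\psi_1(x,p),\psi_2(x,p)$ take values in $[1/R,R]$ and have Lipschitz constants at most $R^3$. Put $g_i=e^{2\alpha_i}\psi_i^2$. Let $\mathcal B$ be a ball about $Q$ whose radius is a sufficiently large power of $\ell$. On the part of a ray $x+tv(p)$ inside $\mathcal B$ define
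\begin{equation}\label{Z}
Z=\sum_{n\ge0}\int_{s_1<t_1<\dots<s_n<t_n}\prod_{i=1}^ng_2(s_i)\,g_1(t_i)\exp\Big(2\int_{s_i}^{t_i}(b-y)\,dt\Big)\,ds_i\,dt_i .
\end{equation}

\begin{prop}\label{ray}
Uniformly in $\psi_1,\psi_2$,
\begin{equation}\label{rayf}
\J(\hat\psi_1e^{\alpha_1}Ke^{\alpha_2}\hat\psi_2)=\frac12\Big(\frac k{2\pi}\Big)^{d-1}\int_{\Sigma_E}dS\int_{v^\perp}dx\,\log Z+O(k^{d-1}).
\end{equation}
For $\eta=k^{-\mu'}$ with $\mu'\ge1/4$ fixed, we have in addition:

(a) The integral of $\J(\eta K)$ over all real $E$ is at most $O(k^{d-1})$ plus the integral of the main term in \eqref{rayf}, restricted to $|v|\ge\ell^{-3}$.

(b) For $W'$ as in Lemma~\ref{calc}(b), $|\D(T+B(W'),\eta)-\D(T,\eta)|\le k^{d-1}$.
\end{prop}

\begin{proof}
On each ray of the torus consider the Riccati equation
\begin{equation}\label{ric}
\dot m=b-y+\tfrac12(\lambda_2-\lambda_1),\qquad\lambda_1=g_1e^{2m},\qquad\lambda_2=g_2e^{-2m}.
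\end{equation}
The right side decreases strictly in $m$ and points inwards at $m=\pm\ell^C$. So there is a unique bounded solution $m(x,p)$, and $|m|\le\ell^C$. Since $\lambda_1\lambda_2\le1$, we have $\frac d{dt}\log\lambda_1\le R^C+1/\lambda_1-\lambda_1$. Hence $\lambda_1\le R^C$, and similarly $\lambda_2\le R^C$. Put
\begin{equation}\label{lam}
\lambda=\tfrac12(\lambda_1+\lambda_2)=\lambda_1+\dot m-b+y .
\end{equation}
Then $\lambda\ge0$, and the second expression gives the first part of \eqref{gcc}.

The difference of the solutions on two nearby rays obeys a linear equation. Its damping is at least $\ell^{-C}\lambda$, so it forgets its initial value, up to $1/k$, within a time $\ell^C$. During that time its forcing is at most $R^C$ times the separation of the rays to the power $s'$. Hence $m$, $\lambda_1$, $\lambda_2$ and $\dot m$ are tame.

Next we relate $\lambda_1$ to $Z$. The function $r=e^{2m}$ solves $\dot r=2(b-y)r+g_2-g_1r^2$. Outside $\mathcal B$ the ray has been far from $Q$ for a long time, so $\lambda_1=g_1r\le k^{-1/3}$ there. Inside $\mathcal B$, the series \eqref{Z} is the final value of the solution of
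\[
\dot Z=g_1Z',\qquad\dot Z'=2(b-y)Z'+g_2Z,\qquad(Z,Z')=(1,0)\text{ at entry}.
\]
The ratio $r_0=Z'/Z$ solves the same equation as $r$, and $\log Z=\int g_1r_0\,dt$. The difference $r-r_0\ge0$ has logarithmic derivative at most $2(b-y)$, so it dies out long before the ray reaches $Q$. Therefore
\begin{equation}\label{lamZ}
\int\lambda_1\,dx=|v|\int_{v^\perp}\log Z\,dx+O(k^{-1/4}).
\end{equation}
The bound $g_2(s)g_1(t)\le k^{-1/3}e^{\ell^C|v|(t-s)}$ shows that the right side is at most $\ell^C$. This gives the second part of \eqref{gcc}.

Let $X_1=\hat\psi_1e^{\alpha_1}$ and $X_2=e^{\alpha_2}\hat\psi_2$, and form
\[
\mathbf T=\begin{pmatrix}T&iX_2X_2^*\\iX_1^*X_1&T^*\end{pmatrix},\qquad\tfrac12\log|\det\mathbf T|=\log|\det T|+\J(X_1KX_2).
\]
By Lemma~\ref{calc} and \eqref{ric}, conjugation with $\operatorname{diag}(e^{\hat m},e^{-\hat m})$ takes $\mathbf T$ to an operator
\[
\approx k(H-E)+i\begin{pmatrix}\frac12(\hat\lambda_1-\hat\lambda_2)&\hat\lambda_2\\\hat\lambda_1&\frac12(\hat\lambda_2-\hat\lambda_1)\end{pmatrix}.
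\]
In the basis $(1,\pm1)$ this matrix is triangular, with diagonal blocks $k(H-E)\pm i\hat\lambda$. Its inverse is bounded by $R^C$, by Lemma~\ref{damp}. So \eqref{stab} gives $\frac12\log|\det\mathbf T|=\log|\det T_\lambda|+O(k^{d-1})$. Apply Lemma~\ref{damp} to $T_\lambda$ and to $T$, subtract, and use \eqref{lam} and \eqref{lamZ}. This proves \eqref{rayf}. Adding $W'$ changes the conjugated matrix only by $\approx0$, which proves (b).

For (a), note that $\mathbf T+kE$ does not depend on $E$. Let $z_j$ be its eigenvalues, and let $n_0$ be the number of sites. Integrating $\log|kE-z_j|$ gives
\[
2k\int\J(\eta K)\,dE=\pi\Big(\sum_j|\operatorname{Im}z_j|-2n_0y\Big).
\]
Here we used that the spectrum of $T$ lies in the lower half-plane and that $kH+B(W)$ has real trace. By Ky Fan's inequality, the sum is at most the trace norm of the anti-Hermitian part of any similar matrix. Use the triangular form, with its off-diagonal block scaled by $R^{-N/2}$. The bound obtained is $2n_0$ times the phase-space mean of $\lambda$, plus $n_0/R$. Now use \eqref{lam} and \eqref{lamZ}, noting that $b$ is odd in $p$. Rays with $|v|<\ell^{-3}$ have $|b|\le y/2$, so $\lambda_1\le\eta^2/y$ on them and they are negligible.
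\end{proof}

\section{Statistics of rays}

From now on, lengths along and across rays are measured in units of $\ell^2$. Let $d\nu=dS\,dx$ be the resulting measure on rays. Then \eqref{rayf} reads
\[
J=\int\frac{\log Z}{2\ell}\,d\nu+o_k(1).
\]
On a ray put $\kappa=Y/|v|$, and let $\zeta_k$ be $\ell^{-1}\int(b-y)\,dt$, as a function of arclength. Let $\zeta$ be Brownian motion with variance $\sigma^2$ per unit length and drift $-\kappa$.

\begin{lemma}\label{lln}
Along the chord in $Q$, the process $\zeta_k$ converges in law to $\zeta$. Outside $Q$ only the drift remains. Let $F$ be a continuous functional of the path, depending measurably on the ray and bounded by a polynomial in the $\frac13$-H\"older norm. Then $\int F(\zeta_k)\,d\nu\to\int\E F(\zeta)\,d\nu$ in $L^2$, on any bounded set of rays.
\end{lemma}

\begin{proof}
Up to $O(k^{-\infty})$, the process $\zeta_k(t)+\kappa t$ is Gaussian. Inside $Q$, the variance of an increment of length $t$ is a Fourier sum containing the Fej\'er kernel in $q\cdot v/|v|$, of width $1/t\ell^2$. Since $L\gg\ell^2$, the sum may be replaced by an integral. The kernel concentrates on the hyperplane $q\perp v$, where only $\Gamma_1$ contributes, and the variance tends to $\sigma^2t$.

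By \eqref{spec} and Plancherel's theorem, every increment of length $t$ has variance at most $Ct$. So all moments of the H\"older norm are bounded. For two non-parallel rays, the covariance of increments is $O(\ell^{-2}\log^2\ell)$, so the limiting processes are independent. Parallel pairs form a null set, by Lemma~\ref{shell}(a). Hence the variance of the integral tends to zero.
\end{proof}

For a path on an interval define
\[
\T_{\mu'}(\zeta)=\sup_{s_1<t_1<s_2<\cdots}\ \sum_i\big[\zeta(t_i)-\zeta(s_i)-\mu'\big].
\]
We call the intervals $[s_i,t_i]$ \emph{bars}. This functional is continuous. A useful bar rises by at least $\mu'$, so $\T_{\mu'}$ is at most the length of the interval times the cube of the $\frac13$-H\"older norm, divided by $\mu'^2$. Put
\[
\Phi_{\mu'}(\kappa)=\frac{\kappa}{e^{2\kappa\mu'/\sigma^2}-1},\qquad\Psi_{\mu'}=\int_{\Sigma_E}\Phi_{\mu'}(Y/|v|)\,dS .
\]
On an interval of length $t$ (compare Ref.~\cite{LM}),
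\begin{equation}\label{tv}
t\,\Phi_{\mu'}(\kappa)-\sigma^2/2\kappa\le\E\T_{\mu'}(\zeta)\le t\,\Phi_{\mu'}(\kappa).
\end{equation}
To see this, reflect $\zeta$ in $[0,\mu']$, starting from the stationary density, which is proportional to $e^{-2\kappa x/\sigma^2}$. The total push $L^+$ at the upper end has mean $t\sigma^2/2$ times the density there, and this equals $t\Phi_{\mu'}$. Each bar contributes at most the increase of $L^+$ across it. Equality holds for a bar that runs from a last visit to $0$ until the last visit to $\mu'$ before the return to $0$. These bars miss only the push before the first visit to $0$, which is at most $\sup(\zeta-\zeta(0))$. That supremum has mean at most $\sigma^2/2\kappa$.

Let $Q_0$ and $Q_1$ be the cubes concentric with $Q$, of sides $(1-\epsilon)A\ell^2$ and $(1-2\epsilon)A\ell^2$. Put $C_+=1+\tau_1$ and $C_-=1-\tau_1^{-1}$, and define
\[
X=k^{-\mu_-}1_{Q_0}C_+KC_-1_{Q_0},\qquad\mu_-=\mu+\theta^2 .
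\]
Let $X_Q$ be the same matrix with $K_Q$ in place of $K$. Let $J_0=\int\E\T_{\mu_-}\,d\nu$, with each path restricted to its chord in $Q_0$. By \eqref{tv}, $J_0=A^d(\Psi_{\mu_-}+o(1))$.

\begin{lemma}\label{upper}
Fix $\mu'\ge1/4$ and let $A$ be large. Up to terms that are $o_k(1)$ in $L^1$,
\begin{gather}
J(k^{-\mu'}K)\le A^d\Psi_{\mu'},\qquad J(X)\le J_0,\label{up1}\\
\E\int_{\mathbb R}J(k^{-\sqrt A}K)\,dE\le1/A,\qquad\E J(k^{3A^{2/3}}1_\partial KC_-1_{Q_0})\le1/A .\label{up2}
\end{gather}
\end{lemma}

\begin{proof}
The domain of the $n$th term in \eqref{Z} has volume at most $\ell^{Cn}$. For constant weights this gives $Z\le2\exp(2\ell\,\T_{\mu''}(\zeta_k))$ for any fixed $\mu''<\mu'$. Proposition~\ref{ray}, Lemma~\ref{lln} and \eqref{tv} then give the first and third bounds. For the third, note that $\kappa\ge Y/2\sqrt d$ on every ray, so that $\Phi_{\sqrt A}\le Ce^{-c\sqrt A}$.

For the other two bounds, dominate each indicator by a weight that falls within unit distance to a floor $e^{-\ell^{C_*}}$. If $C_*$ is large, the terms of \eqref{Z} that contain a floor value are negligible. The second bound follows as before. In the fourth, a single bar remains, and its length is at least $\epsilon A/3$. The drift along this bar costs a multiple of $A$, while the weight gains only $3A^{2/3}$. The expected positive part is therefore exponentially small in $A$.
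\end{proof}

\section{Stability under imaginary gauge transformations}

We now bound $\J(e^\phi X_Qe^{-\phi})$ from below. The gauge $\phi$ may depend on the flow, may be arbitrarily large, and may vary from site to site. The first step shows that waves near $\Sigma_E$ see only local averages of moderate weights.

For a lattice function $f$, extended as a constant on lattice cells, let $\overline f$ be its convolution with a smooth probability density of range $1/R$. Let $\chi\le1$ be a weight that equals the floor outside $Q_0$ and rises to $1$ within unit distance inside $Q_0$.

\begin{lemma}\label{rough}
Let $a_1,a_2$ be lattice functions with values in $[k^{-\gamma},k^\gamma]$. Put
\[
\psi_1^2=\overline{a_1^2}\,|C_+(p)|^2+1/R,\qquad\psi_2^2=\overline{a_2^2}\,|C_-(p)|^2+1/R,\qquad X'=k^{-\mu_-}\hat\psi_1\chi K\chi\hat\psi_2 .
\]
Then $J(a_1Xa_2)\ge J(X')-o_k(1)$ in probability, uniformly in $a_1,a_2$.
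\end{lemma}

\begin{proof}
For any vector $f$ put $u=\chi Kf$. Since $\chi T\chi^{-1}=k(H-E)+O(\ell^C)$,
\begin{equation}\label{onshell}
\|w^{-1}u\|\le\ell^C\|u\|+\|f\| .
\end{equation}
We impose two sets of linear conditions on $u$.

First, we require $u$ to have no component on the modes with $|\sin p_1|\le k^{-\gamma}$ and $w(p)\ge\ell^{-C'}$. By Lemma~\ref{shell}(a) there are at most $k^{d-1-c_0\gamma+o(1)}$ of these. We have $|C_\pm(p)|\ge|\sin p_1|$. For large $C'$, \eqref{onshell} then gives $\|u\|\le2k^{2\gamma}\|a_1C_+u\|+\|f\|$.

Second, let $G=C_+^*(a_1^2-\overline{a_1^2})C_+$. Apply Lemma~\ref{shell}(b), treating $|q|\le R^{1/2}$ and $|q|>R^{1/2}$ separately. This gives $\|w^{1/2}Gw^{1/2}\|_\HS^2\le k^{d-1+4\gamma}R^{-c}$. After at most $k^{d-1+16\gamma}R^{-c}$ further conditions, we therefore have $|\langle u,Gu\rangle|\le k^{-6\gamma}\|w^{-1/2}u\|^2$.

Combine these bounds with Lemma~\ref{calc}(a) and with $C_+\chi=\chi C_++O(\ell^C/k)\chi$. On a subspace of codimension at most $k^{d-1-c\gamma}$ we obtain
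\[
\|\hat\psi_1\chi Kf\|^2\le C\|a_1\chi C_+Kf\|^2+C\|f\|^2 .
\]
So, up to an operator of that rank, $\hat\psi_1\chi K=G_1a_1\chi C_+K+G_2$ with $\|G_i\|\le C$. Argue in the same way for the adjoint. The floor is negligible because $\|K\|\le e^{\ell^C}$. With $r\le2k^{d-1-c\gamma}$, we conclude that $s_{j+r}(X')\le Cs_j(a_1Xa_2)+1$. Hence
\[
\J(X')\le\J(a_1Xa_2)+r\ell^C+C\sum_j\min(1,s_j(X')^2).
\]
By convexity of $\J(e^tX')$ in $t$, the last sum is at most $2\J(k^\gamma X')/\gamma\ell\le2\J(k^{-1/4}K)/\gamma\ell$. Now use \eqref{up1}.
\end{proof}

\begin{prop}\label{sets}
We have $J(X)=J_0+o_k(1)$ in probability. With probability $1-o(1)$, the following hold simultaneously for all sets $S$ of sites in $Q_0$.

(a) If $S$ fills a fraction between $\epsilon$ and $1-\epsilon$ of $Q_1$, then
\[
J(k^{\gamma1_S}Xk^{-\gamma1_S})\ge J(X)+c_1A^{d-1}.
\]
Here $c_1>0$ may depend on $\gamma$, $\epsilon$, $E$ and $Y$, but not on $A$.

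(b) If $S$ fills a fraction at most $C\epsilon$ of $Q_0$, then $J(k^{-\gamma1_S}Xk^{-\gamma1_S})\ge J(X)-o(1)A^d$.
\end{prop}

\begin{proof}
Put $\pi=\overline{1_S}$. Divide each chord of $Q_0$ into equal segments with lengths between $r/2$ and $r$, ignoring shorter chords. Let $\pi_I$ be the mean of $\pi$ on the segment $I$.

\emph{Compactness.} The sliding average over a length $t$ along rays is a Fourier multiplier. By Lemma~\ref{shell}(a), its mean square over $\Sigma_E$ tends to zero at large wavenumbers. Also, replacing $\pi$ by this sliding average changes $\pi_I$ by $O(t/|I|)$. Hence weak convergence of functions $0\le\pi\le1$ implies convergence of their segment means, and of their chord means, in $L^1(\nu)$.

It follows that there is $\epsilon'>0$, independent of $A$, with the following property. In case (a), a set of rays of measure at least $\epsilon'A^{d-1}$ have a chord in $Q_1$ that is longer than $\epsilon'A$ and on which the mean of $\pi$ lies in $[2\epsilon',1-2\epsilon']$. We call these rays \emph{mixed}. Indeed, if the property failed, rescale $Q_1$ to the unit cube and take a weak limit of counterexamples. The limit would be identically $0$ or identically $1$ on almost every chord. The vectors $v(p)$ span $\mathbb R^d$, so it would be the constant $0$ or $1$. This contradicts the assumption on the volume fraction.

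\emph{A lower bound on each ray.} Let $\varphi(t)=\min(1,t/\epsilon')$. Uniformly for $t\in[0,1]$, we have $1-t+k^{2\gamma}t\ge k^{2\gamma\varphi(t)-o(1)}$. Define
\[
e_I=\gamma\varphi(\pi_I),\qquad e'_I=\gamma\varphi(1-\pi_I)-\gamma .
\]
For (a), use the weights of Lemma~\ref{rough} in \eqref{Z}, and confine each integration variable to one segment. For almost every ray, uniformly in $S$, this gives $\log Z/2\ell\ge\T^\pi(\zeta_k)-o_k(1)$, where
\[
\T^\pi(\zeta)=\max_{I_1'<I_1<I_2'<\cdots}\ \sum_i\Big[\min_{I_i}\zeta-\max_{I_i'}\zeta-\mu_-+e_{I_i}+e'_{I_i'}\Big].
\]
Since $\log Z\ge0$, the inequality may be integrated over rays. The functional $\T^\pi$ is Lipschitz in the numbers $\pi_I$, uniformly in the path. By compactness it suffices to apply Lemma~\ref{lln} to a finite net of functions $\pi$. Thus, in probability and uniformly in $S$,
\begin{equation}\label{lowray}
J(k^{\gamma1_S}Xk^{-\gamma1_S})\ge\int\E\T^\pi(\zeta)\,d\nu-o_k(1).
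\end{equation}
Taking $S$ empty and $r\to0$, and recalling \eqref{up1}, gives $J(X)=J_0+o_k(1)$.

\emph{Proof of (a).} Pair each ray with its reverse. The measure $\nu$ is invariant under reversal, and $-\zeta(-t)$ has the same increments in law as $\zeta(t)$. So in \eqref{lowray} we may replace $\T^\pi$ by $\frac12(\T^\pi+\check\T^\pi)$, where $\check\T^\pi$ has $e$ and $e'$ interchanged. We have $e_I+e_I'\ge0$. Using the optimal bars of $\T_{\mu_-}$ in both functionals gives $\T^\pi+\check\T^\pi\ge2\T_{\mu_-}$, up to an error that vanishes as $r\to0$, uniformly in $\pi$.

On a mixed ray we can do better. There are equal or adjacent segments $I,I'$ meeting $Q_1$, with $\pi_I\ge\epsilon'$ and $\pi_{I'}\le1-\epsilon'$. For them $e_I+e'_{I'}=\gamma$. Choose the origin so that they lie at the centre of $[0,3]$, an interval contained in $Q_0$. Consider the trapezoid that rises linearly to height $10\mu_-$ on $[0,1]$, is flat on $[1,2]$, and returns to zero on $[2,3]$. With probability bounded below independently of $A$, the path $\zeta-\zeta(0)$ stays within $\gamma/16$ of it.

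In an optimal family of bars, no gap contains a rise greater than $\mu_-$ and no bar contains a fall greater than $\mu_-$. Moreover, consecutive bars are separated by a fall of at least $\mu_-$. On our event, therefore, some bar meets $[0,\frac12]$ and ends before $3$, and no further bar starts before $2$. The end of this bar can be moved anywhere in $[1,2]$ at a cost of at most $\gamma/8$. Move it to $I$ in $\T^\pi$ and to $I'$ in $\check\T^\pi$. The sum then exceeds $2\T_{\mu_-}$ by $3\gamma/4$, up to the same error as before. Integrating over rays and letting $r\to0$ at fixed $A$ proves (a).

\emph{Proof of (b).} The analogue of \eqref{lowray} holds with $e'_I\ge-\gamma\pi_I$ at both ends of each bar. Relative to $\pi=0$ we lose at most $\int\sum_I\pi_I\,d\nu\le C\epsilon A^d/r$. Cut the chords into pieces of a large fixed length and use \eqref{tv} on each piece. This shows that $A^{-d}(J_0-\int\E\T^0d\nu)$ tends to zero as $A\to\infty$ and then $r\to0$. Take $r=\sqrt\epsilon$.
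\end{proof}

The gain in (a) is only of the order of the surface area. To pass from $X$ to $X_Q$, we must show that the walls have a smaller effect than this. Put $\Lambda(z)=\log|\det T_\cut/\det T|$.

\begin{lemma}\label{wall}
For large $A$ and $k$,
\begin{equation}\label{wall1}
\E\big[\,|\Lambda|+\J(k^{-\sqrt A}K_\cut)\big]\le C\N\ell A^{d-1/2}.
\end{equation}
Moreover, $X_Q-X$ is the sum of a matrix of norm at most $k^{-d-2}$ and a matrix of expected rank at most $C\N A^{d-7/6}$.
\end{lemma}

\begin{proof}
By \eqref{rankD}, for every real $E$,
\[
\Lambda+\J(k^{-\sqrt A}K_\cut)\le\J(k^{-\sqrt A}K)+C\N\ell A^{d-1/2}.
\]
By Lemma~\ref{damp}, $\Lambda$ is subharmonic and bounded above on $\operatorname{Im}z\ge y$. At $z=iCk$ we have $\|K(T_\cut-T)\|\le\frac12$, so $\Lambda\ge-C\N A^{d-1}$ there. The Poisson integral of $\Lambda$ over the line $\operatorname{Im}z=y$ obeys the same lower bound, and its kernel is comparable to $dE/(1+E^2)$. Together with \eqref{up2}, this gives \eqref{wall1}.

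It follows that $K_\cut$ has, in expectation, at most $C\N A^{d-7/6}$ singular values above $k^{A^{2/3}}$. By \eqref{up2}, $1_\partial KC_-1_{Q_0}$ has, in expectation, at most $\N$ singular values above $k^{-2A^{2/3}}$. Now use $K_\cut-K=-K_\cut(T_\cut-T)K$.
\end{proof}

\begin{prop}\label{gauge}
With probability $1-o(1)$,
\[
\inf_\phi J(k^\gamma e^\phi X_Qe^{-\phi})\ge A^d(\Psi_{\mu_-}-o(1)),
\]
where $\phi$ ranges over all real functions on the sites of $Q_0$.
\end{prop}

\begin{proof}
Let $a_1,a_2$ take values in $[k^{-\gamma},k^\gamma]$, and put $X_t=a_1^tXa_2^t$. Then
\[
\frac d{dt}\J(X_t)=\Tr\Big[\log a_1\,\frac{X_tX_t^*}{1+X_tX_t^*}\Big]+\Tr\Big[\log a_2\,\frac{X_t^*X_t}{1+X_t^*X_t}\Big].
\]
A change of rank $r$ in $X$ alters this derivative by at most $4r\gamma\ell$. By Lemma~\ref{wall} and Markov's inequality, parts (a) and (b) of Proposition~\ref{sets} therefore hold for $X_Q$, with $c_1/2$ in place of $c_1$. Also $J(X_Q)\ge A^d(\Psi_{\mu_-}-o(1))$, by \eqref{rankJ} and \eqref{up2}. In the same way \eqref{rankJ}, \eqref{up1} and \eqref{wall1} give, with an error measured in $L^1$,
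\begin{equation}\label{upQ}
J(k^{-\mu'}K_Q)\le A^d(\Psi_{\mu'}+o(1)).
\end{equation}

Given $\phi$, round it down to a multiple of $\gamma\ell$. The factor $k^\gamma$ pays for this. Up to a constant, the rounded gauge is $\gamma\ell\sum_j1_{S_j}$ with nested sets $S_j$. Let $\phi'$ be the sum of those terms to which part (a) does not apply. Outside a set $S$ that fills at most a fraction $C\epsilon$ of $Q_0$, the function $\phi'$ is constant.

Each of the other terms, taken alone, increases $\J$. By Lemma~\ref{como}, removing all of them can only lower $\J$. What remains satisfies
\[
\J(e^{\phi'}X_Qe^{-\phi'})\ge\J(1_{S^c}X_Q1_{S^c}).
\]
Apply Lemma~\ref{del} with $g=\gamma\ell$ and $t=k^{\mu'}$, and use part (b) and \eqref{upQ}. This gives
\[
J(1_{S^c}X_Q1_{S^c})\ge J(X_Q)-A^d(2\Psi_{\mu'}+o(1)).
\]
Finally, $\Psi_{\mu'}\to0$ as $\mu'\to\infty$.
\end{proof}

\section{Application to the eigenvalue density}

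We now restore the small eddies. Let $u=U_>/\delta$ on the $n\le k^{d+1}$ interior bonds of $Q$. Put $\eta=k^{\theta^2-1/2}\delta$, so that $\eta=k^{-\mu+O(\theta^2)}$.

\begin{lemma}\label{pert}
There is $c>0$, independent of $\theta$, such that for each $E$ there is a set $\mathcal G$, containing $u$ with probability at least $\frac12$, with the following property. For all $u\in\mathcal G$, $h\in\mathbb C^n$ and complex $t$ with $|t|\in\{k^{-\theta},1,k^\theta\}$,
\[
\D\big(T_Q+\delta B(tu+h),|t|\eta\big)\le\D(T_Q,|t|\eta)+C\N\ell A^{d-1}+k^{-c}\|h\|^2 .
\]
\end{lemma}

\begin{proof}
The perturbation is supported in $Q$. By \eqref{rankD}, it therefore suffices to prove the bound with $T$ in place of $T_Q$. Since $\operatorname{Cov}(u)\le1$ and the diagonal entries of $w$ are at most $k^{-1+o(1)}$, we have $\E\|w^{1/2}B(u)w^{1/2}\|_\HS^2\le k^{d-2+o(1)}$. Let $\mathcal G$ be the set on which this squared norm is at most $k^{d-2+\theta^2}$ and $\|u\|_\infty\le\ell$.

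Delete the entries of $h$ larger than $k^{s/8}$, one at a time. By \eqref{rankD} this costs at most $C\ell k^{-s/4}\|h\|^2$. Split what remains as $h_1+h_2$, using a smooth Fourier cutoff at wavenumber $k^{1/2}$. By Proposition~\ref{ray}(b), the low-frequency part $h_1$ can be absorbed into $T$ at a cost $k^{d-1}$. The remaining perturbation $G=\delta B(tu+h_2)$ has norm at most $k^{-s/2}$. By Lemma~\ref{shell}(b), for small $\theta$,
\[
\Theta^2:=(|t|\eta)^{-2}\|w^{1/2}Gw^{1/2}\|_\HS^2\le2k^{d-1-\theta^2}+k^{-c_0/4}\|h\|^2 .
\]

Let $\mathcal H$ be the Hermitian block matrix formed from $T+\delta B(h_1)$ and $|t|\eta$. This operator differs from $k(H-E)$ by $O(\ell)$, so $\mathcal H^2+1\ge\ell^{-C}w^{-2}$. Consequently $|\mathcal H|^{-1}\le\ell^Cw/|t|\eta$. The change in $2\D$ caused by $G$ is
\[
\log|\det(1+\mathsf M)|\le\operatorname{Re}\Tr\mathsf M+\tfrac12\|\mathsf M\|_\HS^2,\qquad\mathsf M=\operatorname{sgn}(\mathcal H)\,|\mathcal H|^{-1/2}\begin{pmatrix}0&G\\G^*&0\end{pmatrix}|\mathcal H|^{-1/2},
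\]
and $\|\mathsf M\|_\HS\le\ell^C\Theta$. Evaluate the trace in an eigenbasis of $\mathcal H$. At most $k^{d-1+o(1)}$ eigenvalues lie in $[-1,1]$, and they contribute at most $k^{(d-1)/2+o(1)}\Theta$. The others contribute at most $\ell^C\|G\|\Tr w$. The total is at most $k^{d-1}+k^{-c}\|h\|^2$.
\end{proof}

\begin{prop}\label{box}
Let $\E_u$ denote the average over $u$ alone. Both $\E_u\log|\det(T_Q+\delta B(u))|$ and $\E_u\D(T_Q+\delta B(u),\eta)$ equal
\[
\log|\det T_Q|+\N\ell A^d\big(\Psi_\mu+O(\theta)+o(1)\big),
\]
with the error measured in $L^1$.
\end{prop}

\begin{proof}
Each bond enters $B$ through a matrix of rank one. So $f(u)=\det(T_Q+\delta B(u))$ is affine in each variable. Since $\log|\det|\le\D$ and $\D$ is convex in $\log\eta$, Lemma~\ref{pert} verifies the hypothesis of Lemma~\ref{typ}, with
\[
M=\tfrac12\big[\D(T_Q,k^\theta\eta)+\D(T_Q,k^{-\theta}\eta)\big]+C\N\ell A^{d-1}
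\]
and with $\beta$ the slope of the corresponding chord. The function $\Psi_{\mu'}$ is smooth in $\mu'$, so the terms of first order in $\theta$ cancel. By \eqref{upQ},
\[
M\le\log|\det T_Q|+\N\ell A^d(\Psi_\mu+C\theta^2+o(1)).
\]

Next we bound the quantity $F$ of Lemma~\ref{typ}, in which $\lambda_0\delta^2=ck^{-2s}$ by \eqref{cov}. Keep only sets $S$ of bonds that have direction $1$ and start in $Q_0$. For these,
\[
\partial_Sf(0)=\delta^{|S|}\det T_Q\,\det(C_+K_QC_-)_{SS}.
\]
Apply Lemma~\ref{cap} with $\rho=k^{-1-2\theta^2+2\gamma}/c$, for which $n\rho\le k^{d-1}$. We obtain
\[
F\ge\log|\det T_Q|+\inf_\phi\J(k^\gamma e^\phi X_Qe^{-\phi})-k^{d-1}.
\]
The infimum is never negative, so Proposition~\ref{gauge} bounds it below with an error that is small in $L^1$. Since $F\le M+C$, both $F$ and $M$ equal $\log|\det T_Q|+\N\ell A^d(\Psi_\mu+O(\theta^2)+o(1))$ in $L^1$.

Lemma~\ref{typ} now gives the lower bound on $\E_u\log|f(u)|$. For the upper bound on $\E_u\D$, apply Lemma~\ref{pert} at a nearest point of $\mathcal G$, whose distance from $u$ has bounded second moment. Since $\log|f|\le\D$, both assertions follow.
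\end{proof}

\begin{proof}[Proof of the Theorem]
Resetting the bonds between boxes to $\pm k$ raises $\E\log|\det(P-z)|$ by at most $C\ell$ per bond, by \eqref{cov} and \eqref{reset}. It changes $\E\D(P-z,\eta)$ by at most $C\ell$ per bond, by \eqref{rankD}. Up to $C\N\ell A^{d-1}$ per box, therefore,
\[
\sum_Q\E\log|\det(P_Q-z)|\le\E\log|\det(P-z)|\le\sum_Q\E\D(P_Q-z,\eta),
\]
where $z$ is now held fixed in the averages. By \eqref{reset} and \eqref{rankD} again, the difference $O(k^{-\infty})$ between $U_<$ and $W$ is negligible. The excluded event of probability $e^{-c\ell^2}$ is negligible too, because the average over $\mathcal R$ of the modulus of either logarithm is at most $k^{d+1}\log(k+\|P_Q\|)$. So Proposition~\ref{box} applies to both sides.

Let $g\ge0$ be a smooth function supported in $\mathcal R$. For any matrix $P'$,
\[
\sum_{\text{eigenvalues}}g(E,Y)=\frac{k\ell}{2\pi}\iint\log|\det(P'-z)|\,\big(\partial_Y^2+(k\ell)^{-2}\partial_E^2\big)g\,dE\,dY .
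\]
The number of sites in a box is asymptotically $(2\pi)^d\,(k\ell/2\pi)\,\N\ell A^d$. The term $\log|\det T_Q|$ contributes a non-negative amount, which is at most the contribution of $\log|\det T_\cut|$. Since $\det T$ has no zeros in $\mathcal R$, the latter equals the contribution of $\Lambda$. By \eqref{wall1} it is $O(A^{-1/2})$ per site.

Take the limits in the stated order, and finally let $\theta\to0$. The average of $g$ over the eigenvalues tends to
\[
\frac1{(2\pi)^d}\iint g\,\partial_Y^2\Psi_\mu\,dE\,dY=\int\frac{dp}{(2\pi)^d}\int_0^\infty g\big(H(p),|v|\kappa\big)\,\Phi_\mu''(\kappa)\,d\kappa .
\]
With $\xi=\kappa\mu/\sigma^2$ we have $\Phi_\mu=(\sigma^2/2\mu)(\xi\coth\xi-\xi)$, and so
\[
\Phi_\mu''(\kappa)\,d\kappa=\frac{\xi\coth\xi-1}{\sinh^2\xi}\,d\xi .
\]
This density has mass $\frac12$ on $\xi>0$. The half-plane $Y<0$ is covered by complex conjugation. We have thus shown vague convergence on the open set where $Y\ne0$ and $E\in(0,4d)\setminus2\mathbb Z$. The limit has mass one on this set, so the convergence is weak. The limit gives no mass to the closed set $Y=0$, which proves the statement about real eigenvalues.
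\end{proof}

\section{Comparison with the SCBA}

Consider modes with $\operatorname{Re}\omega=-Dq_0^2$, where $q_0$ is a small fixed multiple of $k$. Then $|v|$ is close to $2q_0/k$, and the theorem says that $\operatorname{Im}\omega$ is distributed approximately as
\[
\frac{2Dq_0\sigma^2}{(s+\frac12)\log k}\,\xi .
\]
The calculation of Ref.~\cite{CW2} can be extended formally to an incompressible flow whose spectrum depends on $q$, by keeping $\Gamma_1$ inside the angular average. For large $q_0$ it then predicts a uniform distribution on $|\operatorname{Im}\omega|\le2Dq_0\sigma^2$.

The two answers involve the same constant $\sigma^2$. One conclusion of Ref.~\cite{CW2} also survives at all disorder strengths: within the class \eqref{spec}, the potential part of the flow has no effect on the limit. In other respects the answers differ. The true width is smaller by a factor of order $\log k$, and it depends on the roughness exponent $s$. The true profile has no edge, and decays as $4|\xi|e^{-2|\xi|}$. There is no conflict with Ref.~\cite{CW2} in the regime for which that theory was built. In our limit the high-frequency waves scatter forwards many times before they scatter through a large angle.

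\section{Summary}

We have found the limiting averaged eigenvalue density of the discretised Fokker--Planck operator, for Gaussian flows satisfying \eqref{spec}, in every dimension $d\ge2$ and at every fixed disorder strength. The large eddies give each ray a Brownian gain. The small eddies act as the regulator $\eta$ of the Hermitised problem, with $\eta=k^{-s-1/2+o(1)}$. The proof uses the lattice through the fact that the determinant is affine in each bond variable. We expect the same law at high frequency for the continuum operator, but have not proved it.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Inequalities for determinants}

\begin{lemma}\label{cap}
For every $n\times n$ matrix $X$ and $\rho>0$,
\[
\tfrac12\log\sum_S|\det X_{SS}|^2\ge\inf_\phi\J(\rho^{1/2}e^\phi Xe^{-\phi})-n\rho/2 .
\]
\end{lemma}

\begin{proof}
A polynomial is called stable if it has no zero with all variables in the open upper half-plane. We use the following facts \cite{Wa}. Identifying two variables, differentiating, or giving a variable a real value preserves stability, unless the result is zero. A real stable polynomial $a_0+a_1x+a_2x'+a_3xx'$ satisfies $a_0a_3\le a_1a_2$.

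The polynomial
\[
q(x,x')=\det\big(\operatorname{diag}x'+X^*(\operatorname{diag}x)X\big)=\sum_{|S|=|S'|}|\det X_{SS'}|^2\prod_{i\in S}x_i\prod_{i\notin S'}x_i'
\]
is stable, is affine in each variable, and has non-negative coefficients. Setting $x_i=x_i'=t$ and differentiating at $t=0$ preserves these properties. Doing this for all $i$ leaves $\sum_S|\det X_{SS}|^2$. At each step, for positive values of the other variables,
\[
\inf_{t>0}\frac{a_0+(\rho a_1+a_2)t+\rho a_3t^2}t\le\big(\sqrt{\rho a_1}+\sqrt{a_2}\big)^2\le(1+\rho)(a_1+a_2).
\]
Hence $\inf_tq(\rho t,t)/\prod t_i\le(1+\rho)^n\sum_S|\det X_{SS}|^2$. Put $t=e^{2\phi}$.
\end{proof}

\begin{lemma}\label{como}
Let $j(\phi)=\J(e^\phi Xe^{-\phi})-\J(X)$. If $\phi$ and $\phi'$ are non-decreasing functions of a common function, then $j(\phi+\phi')\ge j(\phi)+j(\phi')$.
\end{lemma}

\begin{proof}
Up to an affine function, $j$ equals $\frac12\log\det(G^*G)$ with $G=\binom{e^\phi}{e^\phi X}$. Let $\Pi$ be the orthogonal projection on the range of $G$, and let $1_i$ project on the two copies of site $i$. For $i\ne i'$,
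\[
\partial_i\partial_{i'}j=-2\|1_i\Pi1_{i'}\|_\HS^2\le0 .
\]
Adding a constant to $\phi$ does not change $j$. So its Hessian is a form $\sum_{i<i'}c_{ii'}(\phi_i-\phi_{i'})(\phi'_i-\phi'_{i'})$ with $c_{ii'}\ge0$. Thus $\partial_t\partial_{t'}j(t\phi+t'\phi')\ge0$. Integrate over the unit square.
\end{proof}

\begin{lemma}\label{del}
Let $g>0$ and $t\ge1$. Put $X'=e^{-g1_S}Xe^{-g1_S}$ and $\Delta=\J(X)-\J(X')$. Then
\[
\J(X)-\J(1_{S^c}X1_{S^c})\le\Delta+(2+4\log t)\Delta/g+2\J(X/t).
\]
\end{lemma}

\begin{proof}
Let $G_1=X'X'^*/(1+X'X'^*)$ and $G_2=X'^*X'/(1+X'^*X')$. Convexity in $g$ gives $\Tr1_S(G_1+G_2)\le\Delta/g$. Deleting the rows in $S$ lowers $\J(X')$ by $-\frac12\log\det(1-1_SG_11_S)$. The eigenvalues of $1_SG_11_S$ below $\frac12$ contribute at most $\Delta/g$. There are at most $2\Delta/g$ others. They are dominated by the largest eigenvalues of $G_1$, and so contribute at most $(2\Delta/g)\log t+\J(X/t)$. Deleting rows decreases $G_2$, so the same argument then applies to the columns.
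\end{proof}

Now let $f\not\equiv0$ be affine in each variable. Let $u$ be a centred real Gaussian vector with covariance at least $k^{-C}$. Such a vector is the sum of a vector with independent coordinates and an independent remainder. Averaging over one of the independent coordinates gives $\E_i|f|^{-1/2}\le k^C|\partial_if|^{-1/2}$. By iteration, $\E|\partial_Sf(u)/f(u)|^{1/2}\le k^{C|S|}$. Taylor's formula and Jensen's inequality then give, for numbers $r_i\ge0$,
\begin{equation}\label{reset}
\E\log\sup_{|h_i|\le r_i}\frac{|f(u+h)|}{|f(u)|}\le2\sum_i\log(1+k^Cr_i^{1/2}).
\end{equation}
If the $r_i$ are multiplied by random factors that are at least $1$, we add the expected logarithms of those factors to the right side.

The last lemma passes from the mean square of $f$ to its typical value.

\begin{lemma}\label{typ}
Let $f$ be affine in each of $n\le k^{d+1}$ variables, and let $1/k\le\lambda_0\le\operatorname{Cov}(u)\le1$. Define $F$ by $e^{2F}=\sum_S\lambda_0^{|S|}|\partial_Sf(0)|^2$. Let $\theta\le c/4$ and $0\le\beta\le n$. Suppose that
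\[
\log|f(tu+h)|\le M+\beta\log|t|+k^{-c}\|h\|^2
\]
for all $u$ in a set $\mathcal G$ of probability at least $\frac12$, all $h\in\mathbb C^n$, and all $t$ with $|t|\in\{k^{-\theta},1,k^\theta\}$. Then, for large $k$,
\[
F\le M+C,\qquad\E\log|f(u)|\ge M-C\theta^{-1}(|M-F|+1),
\]
where $C$ depends only on $c$ and $d$.
\end{lemma}

\begin{proof}
Put $\Delta=|M-F|+1$. The distance $r_0$ from $u$ to $\mathcal G$ has Gaussian tails. The assumed bound extends to every $u$ if its last term is replaced by $2k^{-c/2}(r_0^2+\|h\|^2)$. Hence $\E|f(tu)|^4\le Ce^{4M}$ for $|t|=1$.

Let $f_j$ be the homogeneous parts of $f$. The average of $\E|f(tu)|^2$ over the unit circle is $\sum_j\E|f_j(u)|^2$. Projecting $f_j$ on the $j$th Wiener chaos shows that this is at least $e^{2F}$. So $F\le M+C$, and $\E|f(t_0u)|^2\ge e^{2F}$ for some $t_0$ with $|t_0|=1$. By the Paley--Zygmund inequality, the set where $|f(t_0u)|\ge e^F/2$ has probability at least $e^{-C\Delta}$. Let $r_1$ be the distance from $u$ to this set, and put $r=1+r_0+r_1$. Gaussian concentration gives $\E r^8\le C\Delta^4$.

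If $\Delta>k^{d+2}$, use \eqref{reset} to compare $|f(u)|$ with the supremum of $|f|$ on the unit polydisc, which is at least $e^F$. This gives $\E\log|f(u)|\ge F-Cn\ell\ge M-2\Delta$. So assume that $\Delta\le k^{d+2}$.

Fix $u$ and put $m(t,r')=\sup_{\|h\|\le r'}\log|f(tu+h)|$. This function is subharmonic in $t$. By Hadamard's three-circle theorem it is convex in $\log r'$. We have $m(t_0,r)\ge F-1$ and $m(t_0,k^{c/4}r)\le M+4r^2$. Let $r_*=k^{-C_0}$, with $C_0$ a large constant. Convexity gives
\[
m(t_0,r_*)\ge M-\Delta',\qquad\Delta'=C(\Delta+r^2)(1+\ell^{-1}\log r).
\]

It remains to move $t_0$ to $1$. The function $\omega(t)=m(t,r_*)-M-4r^2-\beta\log|t|$ is subharmonic and non-positive on the annulus $k^{-\theta}\le|t|\le k^\theta$. Let $\omega_1$ be its maximum on the disc $|t-1|\le r_*/(1+\|u\|)$. Consider the harmonic function
\[
G(t)=\tfrac12\theta\ell-1-\log\big(|t-1|/|t|^{1/2}\big).
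\]
It is non-positive on the boundary of the annulus and at least $\theta\ell/4$ on the unit circle. On the boundary of the disc it is at most $G_1=C\ell+\log(1+\|u\|)$. By the maximum principle, $\omega\le\omega_1G/G_1$ on the annulus outside the disc. Evaluating at $t_0$ gives $\omega_1\ge-C\Delta'G_1/\theta\ell$, and this is immediate if $t_0$ lies in the disc. Hence
\[
m(1,2r_*)\ge M-C\Delta'G_1/\theta\ell .
\]
The expectation of the right side is at least $M-C\Delta/\theta$. By \eqref{reset}, that of the left side is at most $\E\log|f(u)|+1$.
\end{proof}

\section{Energy shells and symbols}

\begin{proof}[Proof of Lemma~\ref{shell}]
The surface $\Sigma_E$ is $\{\sum_j\cos p_j=e\}$ with $0<|e|<d$. In the coordinates $\cos p_j$, its part in each orthant is convex. Neighbouring parts meet where $\cos p_j=\operatorname{sgn}e$. So $\Sigma_E$ is a connected analytic manifold.

Suppose that $h$ vanished on it. The reflections $p_j\mapsto-p_j$ would eliminate the terms in $\sin p_j$. There would remain a non-zero linear form in the $\cos p_j$ that vanishes on an open piece of an affine hyperplane missing the origin. This is impossible. By analyticity, and by compactness of the set of parameters $(E,c_j,\vartheta_j)$, the function $h$ vanishes on $\Sigma_E$ to uniformly bounded order. The one-variable sublevel estimate, applied in local coordinates, gives the area bound. The same argument applies to nearby energies and to the whole Brillouin zone.

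Across a cell of the momentum grid, $w$ changes by a bounded factor and $h$ changes by less than $1/k$. So sums are bounded by integrals. The coarea formula then gives the rest of (a) and the bound on $\Tr w$.

In (b) the left side equals $\sum_q|f_q|^2\sum_pw(p)w(p+q/k)$. We have
\[
k\big[H(p+q/k)-H(p)\big]=4k\sum_j\sin(q_j/2k)\sin(p_j+q_j/2k).
\]
This is comparable to $|q|h(p)$, with $h$ as in (a). Let $|q|\ge1$. Where $|h|\ge|q|^{-1/2}$, one of the two factors $w$ is at most $C|q|^{-1/2}$. Elsewhere use (a). This proves (b), after decreasing $c_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{calc}]
In this proof the exponents $C_N$ may depend on $N$. We take $\varrho$ so small that every $R^{C_N}k^{-\theta^2}$ that occurs is less than $R^{-N}$.

For $f=\sum_nf_n(x)e^{in\cdot p}$ let $\operatorname{Op}f=\sum_nf_n(x)\tau^n$. Let $\tilde f$ be the convolution of $f$, in both $x$ and $p$, with a real band-limited Schwartz kernel of width $R^{-C_N}$. Set $\hat f=\operatorname{Op}\tilde f$. For tame $f$ we have $|\tilde f-f|\le R^{-N}$. The commutator of this convolution with $v\cdot\nabla_x$ has a kernel that is bounded in $L^1$ and has mean zero in $x$. Hence $|v\cdot\nabla_x\tilde m-\dot m|\le R^{-N}$ when $m$ and $\dot m$ are tame.

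Consider symbols whose derivatives up to a fixed high order are bounded by $R^{C_N}$. Expanding in Fourier series gives the product and adjoint rules, and also $[kH,\operatorname{Op}f]=-i\operatorname{Op}\dot f$, all with errors $R^{C_N}/k$. Applying the product rule to $(\tilde f-\inf f+2R^{-N})^{1/2}$, and to the corresponding function for $-f$, bounds the numerical range, and hence the norm. The H\"older continuity of $W$ gives $B(W)\approx i\hat b$. This proves (a).

For $X=\sum_nX_n(x)\tau^n$ put $\|X\|_*=\sum_n\sup|X_n|$. This norm dominates the operator norm. Say that $X$ has type $(r,q)$ if only $|n|\le r$ occurs and each $X_n$ has wavenumbers at most $q$. Types add under products, and Bernstein's inequality gives
\[
\|[X,X']\|_*\le k^{-1}(rq'+r'q)\,\|X\|_*\|X'\|_* .
\]
Let $X$ have type $(R^{C_N},2k^{1-\theta^2})$. A $j$-fold commutator of $X$ with operators of the form $\hat m$ then has norm at most $j!\,(R^{C_N}k^{-\theta^2})^j\|X\|_*$. Summing the commutator series gives
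\[
\|e^{-\hat m}Xe^{\hat m}-X\|\le R^{C_N}k^{-\theta^2}\|X\|_* .
\]
Apply this to $B(W)$, $B(W')$, their adjoints, $\hat f$ and $[kH,\hat m]$. Part (b) follows.

For (c), put $G(t)=e^{-t(\hat m+\hat\alpha)}e^{t\hat m}e^{t\hat\alpha}$. Then
\[
G^{-1}G'=e^{-t\hat\alpha}\big(\hat\alpha-e^{-t\hat m}\hat\alpha e^{t\hat m}\big)e^{t\hat\alpha}\approx0
\]
by the same commutator bound, so $G(1)\approx1$. By (a), $\|e^{t(\hat m+\hat\alpha)}\|\le R^C$ for $0\le t\le1$. Duhamel's formula and the product rule then give $e^{\hat m+\hat\alpha}\approx\widehat{e^{m+\alpha}}$. Finally, $e^{\alpha}e^{-\hat\alpha}=e^{\alpha-\tilde\alpha}\approx1$. The other order of the factors is treated in the same way.
\end{proof}

\end{document}
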